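\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,amsfonts,cite,times}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X^+}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bJ}{\mathbf J}
\DeclareMathOperator{\im}{im}

\title{\LARGE \bf Exact Bounds for Stabilizability of Linear Distributed Systems under Denial-of-Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
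We study $N$ interconnected linear subsystems that share one channel, with one transmission attempt every $\Delta$ seconds, under Denial-of-Service (DoS) attacks of average duration $1/T$ and average frequency $1/\tau_D$. The controllers are dynamic, are located at the actuators and know the plant model. Each receives only the samples of its own subsystem and of its neighbors. First, for Round-robin and every other periodic schedule, we determine exactly the pairs $(T,\tau_D)$ for which input-to-state stabilization is possible, assuming that the controllers can tell which attempts fail. For every plant that is stabilizable with this information pattern, the Round-robin region contains $1/T+N\Delta/\tau_D<1$. Second, we construct a fixed aperiodic schedule that tolerates any given pair with $1/T+\Delta/\tau_D<1$ without acknowledgments. No schedule does better on an unstable plant. Both bounds also hold for controllers that cannot detect the failures of others, with exponential stability in the noise-free case and input-to-state stability when a bound on the DoS bursts is known.
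\end{abstract}

\section{Introduction}

Many cyber-physical systems consist of physically coupled units spread over a large area. Their sensors often reach the controllers through a common wireless medium, which serves one sensor at a time. The medium is then both a scarce resource and a single point at which all the feedback loops can be attacked.

Attacks on such systems either alter the data or keep the data from arriving. This paper deals with the second kind, known as Denial-of-Service (DoS). We ask how much DoS an interconnected linear system can withstand when its subsystems take turns on one channel and each controller listens only to its neighborhood.

In \cite{dpt}, De Persis and Tesi describe DoS by an average duration $1/T$ and an average frequency $1/\tau_D$, and give stability conditions for static feedback. In \cite{source}, Feng, Tesi and De Persis bring this model to $N$ interconnected subsystems under Round-robin with interval $\Delta$. Their main theorem shows that a static distributed feedback is stabilizing if
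\begin{equation}\label{old}
\frac1T+\frac{N\Delta}{\tau_D}<\frac{\omega_1}{\omega_1+\omega_2},
\end{equation}
where $\omega_1$ and $\omega_2$ are the decay and growth rates of a Lyapunov function. The theorem needs a small-gain condition and a hypothesis on $\Delta$ whose verification is left open. The right-hand side of (\ref{old}) is $0.0175$ and $0.00012$ in the two examples of \cite{source}. Sufficient conditions have also been obtained for static output feedback under Round-robin \cite{mahmoud} and for several transmission channels \cite{luyang}. For a \emph{centralized} controller that receives the \emph{whole} state in each packet, Feng and Tesi \cite{ft} show that a predictor located at the actuator tolerates
\begin{equation}\label{best}
\frac1T+\frac{\Delta}{\tau_D}<1,
\end{equation}
and that this bound is optimal. Remote controllers and finite data rates are treated in \cite{remote,rates}. The argument of \cite{ft} does not extend to the distributed problem, where no packet contains the whole state and no controller knows the inputs applied by the others.

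We keep the plant, the attack model and the neighbor-based information pattern of \cite{source}. As in \cite{ft}, we allow dynamic controllers that are located at the actuators and know the plant model. The paper makes two contributions. First, assuming that the controllers can tell which attempts fail, we give an explicit necessary and sufficient condition on $(T,\tau_D)$ for every plant, every $\Delta$ and every periodic schedule (Theorem~\ref{th1}). A single linear controller achieves input-to-state stability on the whole region, and outside it no controller achieves even convergence. Under Round-robin, the region contains
\begin{equation}\label{rr}
\frac1T+\frac{N\Delta}{\tau_D}<1
\end{equation}
whenever the plant can be stabilized at all with the given information pattern. It can be larger than (\ref{rr}), and it need not be convex in $(1/T,1/\tau_D)$. Second, we remove the factor $N$ by means of an aperiodic schedule that is fixed in advance (Theorem~\ref{th2}). The distributed architecture thus reaches the centralized limit (\ref{best}). The bounds (\ref{rr}) and (\ref{best}) remain valid when each controller sees nothing but its own packets, with exponential stability in the noise-free case and input-to-state stability for known burst sizes (Theorem~\ref{th3}). To our knowledge, these results are new. They concern what can be achieved by a suitable controller, and do not enlarge (\ref{old}) for the static law of \cite{source}.

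Three ideas are borrowed. Letting decentralized controllers signal through the plant goes back to \cite{kobayashi,am}; see also \cite{parksahai}. It leads to the stabilizability test by quotient fixed modes of \cite{gong}. Zeros of linear recurrences are used to study observability under data losses in \cite{jungers}. Finally, our aperiodic schedule is modeled on Oxtoby's example of a minimal sequence that is not uniquely ergodic \cite{oxtoby}.

Section II sets out the model. Section III constructs the controller and derives the exact region for periodic schedules. Section IV presents the aperiodic schedule and the results without DoS detection. Section V works out examples, and Section VI concludes.

\subsection{Notation}
We write $\mathbb N_0=\{0,1,\ldots\}$ and $\cV=\{1,\ldots,N\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. The image, kernel and pseudo-inverse of a matrix $M$ are $\im M$, $\ker M$ and $M^\dagger$. Half-open intervals are written $[a,b[$ and $]a,b]$.

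\section{Framework}

\subsection{Networked distributed system}
For $i\in\cV$, subsystem $i$ has a set of neighbors $N_i$ and obeys
\begin{equation}\label{plant}
\dot x_i=A_ix_i+B_iu_i+\sum_{j\in N_i}H_{ij}x_j+d_i,
\end{equation}
where $d_i$ is a locally bounded measurable disturbance. In stacked form,
\[
\dot x=\cA x+\sum_{i\in\cV}\cB_iu_i+d,\qquad x_j=E_jx,\qquad x\in\mathbb R^p .
\]

Transmissions are attempted at the times $k\Delta$, $k\in\mathbb N_0$, called \emph{slots}, where $\Delta>0$ is arbitrary. A \emph{schedule} is a fixed map $\sigma:\mathbb N_0\to\cV$ that names the owner of each slot. Round-robin is the schedule $\sigma(k)=1+(k\bmod N)$. The packet sent at $k\Delta$ is the latest sample of its owner,
\[
y_k=x_{\sigma(k)}(s_k)+v_k,\qquad s_k=\delta\lfloor k\Delta/\delta\rfloor ,
\]
where $v_k$ is noise. The sampling period $\delta\in\,]0,\Delta]$ of the sensors is chosen so that
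\begin{equation}\label{nonres}
e^{(\lambda-\lambda')\delta}\ \text{is not a root of unity}
\end{equation}
for any two distinct eigenvalues $\lambda,\lambda'$ of $\cA$. This excludes only countably many values, so such a $\delta$ always exists. If $\Delta$ and the entries of $\cA$ are rational, the transcendence of $\pi$ allows $\delta=\Delta$, and then $s_k=k\Delta$ as in \cite{source}. In all cases $(k-1)\Delta<s_k\le k\Delta$.

Let $M_i=N_i\cup\{i\}$, and let $M_U=\bigcup_{i\in U}M_i$ for $U\subseteq\cV$. Controller $i$ receives $y_k$ at time $k\Delta$ if the attempt succeeds and $\sigma(k)\in M_i$. The sensors receive no acknowledgments, and there are no links between controllers.

A \emph{distributed controller} generates each $u_i(t)$, locally integrable in $t$, as a function of $t$ and of the packets received by controller $i$ up to time $t$, together with their arrival times. The plant model and the schedule may be used in its design. A \emph{DoS-aware} distributed controller may also use the list of the slots that have failed up to time $t$, as is possible when the receivers sense the shared channel. It still has no access to the data of non-neighbors. A controller is \emph{linear} if, for each pattern of failures, the inputs depend linearly on the received data.

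\subsection{DoS attacks--frequency and duration}
We use the model of \cite{dpt,source}. A DoS signal is a sequence of disjoint intervals $H_n=\{h_n\}\cup[h_n,h_n+\tau_n[$ with $0\le h_0<h_1<\cdots$ and $\tau_n\ge0$. A slot fails if it lies in some $H_n$, and succeeds otherwise. Let $n(\tau,t)$ count the $h_n$ in $[\tau,t[$, and let $|\Xi(\tau,t)|$ be the length of $[\tau,t]\cap\bigcup_nH_n$.

\begin{assumption}[DoS frequency]
For some $\eta\ge0$ and $\tau_D>0$, and all $t\ge\tau\ge0$,
\[
n(\tau,t)\le\eta+(t-\tau)/\tau_D .
\]
\end{assumption}

\begin{assumption}[DoS duration]
For some $\kappa\ge0$ and $T>1$, and all $t\ge\tau\ge0$,
\[
|\Xi(\tau,t)|\le\kappa+(t-\tau)/T .
\]
\end{assumption}

For given real $\tau_D$ and $T$, let $\mathcal D(\eta,\kappa)$ be the class of these signals. Put $w=(d,v)$ and $\|w\|_t=\sup_{\tau\le t}\|d(\tau)\|+\max_{k\Delta\le t}\|v_k\|$. The closed loop is \emph{input-to-state stable} (ISS) on a class of DoS signals if there are $c,\beta>0$ such that
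\begin{equation}\label{iss}
\|x(t)\|+\|u(t)\|\le ce^{-\beta t}\|x(0)\|+c\|w\|_t
\end{equation}
for all $t\ge0$, all $x(0)$, all $w$ and all signals in the class. It is \emph{exponentially stable} on the class if this holds for $w=0$. The phrase ``for arbitrary $\eta$ and $\kappa$'' means that one design has the property on every $\mathcal D(\eta,\kappa)$, with constants that may depend on $\eta$ and $\kappa$.

\section{Main result}

We first identify the sets of sensors that the attacker must not be able to silence, and construct a controller that works as long as none of them stays silent for long. We then compute which sets the attacker can silence.

\subsection{A signaling approach for large-scale systems under networked communication}

Let $\cN_j$ be the unobservable subspace of $(E_j,\cA)$ and $\cR_i$ the reachable subspace of $(\cA,\cB_i)$. For $J,U\subseteq\cV$ put
\[
\cN_J=\bigcap_{j\in J}\cN_j,\qquad \cR_U=\sum_{i\in U}\cR_i ,
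\]
with $\cN_\emptyset=\mathbb R^p$ and $\cR_\emptyset=\{0\}$. These subspaces are $\cA$-invariant. Let $P_J$ be the orthogonal projector with kernel $\cN_J$, and write $P_j=P_{\{j\}}$. Let $\Pi$ be the spectral projector of $\cA$ for the eigenvalues with nonnegative real part, and let $\cX=\im\Pi$. Since $\Pi$ is a polynomial in $\cA$, every $\cA$-invariant subspace $\cY$ satisfies $\Pi\cY=\cX\cap\cY$.

\begin{definition}\label{def}
A set $R\subseteq\cV$ is \emph{sufficient} if, for every $U\subseteq\cV$,
\begin{equation}\label{suff}
\cR_{\cV\setminus U}\subseteq\cN_{M_U\cap R}\ \Rightarrow\ \cX\cap\cN_{M_U\cap R}\subseteq\cR_{\cV\setminus U}.
\end{equation}
A set $S\subseteq\cV$ is \emph{critical} if $\cV\setminus S$ is not sufficient.
\end{definition}

The premise in (\ref{suff}) says that the controllers outside $U$ cannot influence what those in $U$ receive from the sensors in $R$. The conclusion says that they can then act on every unstable state hidden from $U$. This is a geometric counterpart of the classical condition on quotient fixed modes \cite{gong}. We prove the facts that we need about it.

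\begin{lemma}\label{lnec}
(i) Let $S$ be critical and let all slots owned by members of $S$ fail. Then, for any schedule and any DoS-aware distributed controller, there is an $x(0)$ such that $x(t)\not\to0$ with $w=0$.

(ii) If some continuous feedback $u_i=K_ix_i+\sum_{j\in N_i}L_{ij}x_j$ makes (\ref{plant}) asymptotically stable, then $\cV$ is sufficient.
\end{lemma}

\emph{Proof.} (i) Let $U$ violate (\ref{suff}) for $R=\cV\setminus S$. Write $\cR=\cR_{\cV\setminus U}$ and $\cN=\cN_{M_U\cap R}$, so that $\cR\subseteq\cN$, and pick $\xi\in(\cX\cap\cN)\setminus\cR$. Let $x$ and $\tilde x$ be the solutions starting at $\xi$ and at $0$. Suppose that the controllers in $U$ receive the same packets in both solutions before time $k\Delta$. They then apply the same inputs on $[0,k\Delta[$, so
\begin{equation}\label{diff}
x(t)-\tilde x(t)\in e^{\cA t}\xi+\cR\subseteq\cN
\end{equation}
on $[0,k\Delta]$. A packet that reaches them at $k\Delta$ comes from some $j\in M_U\cap R$, and $E_j\cN=\{0\}$. Hence this packet is also the same in both solutions. By induction, (\ref{diff}) holds for all $t$. The class of $\xi$ in $(\cX+\cR)/\cR$ is nonzero, and the map induced there by $\cA$ has no eigenvalue with negative real part. Thus $x-\tilde x\not\to0$, and one of the two solutions does not tend to zero.

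(ii) Suppose that $U$ violates (\ref{suff}) for $R=\cV$, and define $\cR$, $\cN$ and $\xi$ as above. On $\cN$ the feedback gives $u_i=0$ for $i\in U$. Hence $\cN$ is invariant for the closed loop, and the solution from $\xi$ lies in $e^{\cA t}\xi+\cR$. It does not tend to zero, which is a contradiction. \qedp

The small-gain condition of \cite[Lemma 1]{source} yields a stabilizing feedback as in (ii), so it implies that $\cV$ is sufficient. By (i) with $S=\emptyset$, sufficiency of $\cV$ is necessary even without DoS.

We describe what the controllers know by a family $\bJ=(J_1,\ldots,J_N)$ of subsets of $\cV$, meaning that controller $i$ knows $P_{J_i}x$. Call $\bJ$ \emph{complete} if there are matrices $F_i$ with
\begin{equation}\label{complete}
\im F_i\subseteq\cR_i,\qquad \cN_{J_i}\subseteq\ker F_i,\qquad \sum_{i\in\cV}F_i=\Pi .
\end{equation}
We fix one such choice for every complete family. Let $\Lambda_j=\{l:\cR_l\not\subseteq\cN_j\}$ be the set of inputs that affect $x_j$. For $R\subseteq\cV$ define the family $\Psi_R(\bJ)$ by
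\begin{equation}\label{psi}
\Psi_R(\bJ)_i=J_i\cup\bigcup_{j\in M_i\cap R}\Big(\{j\}\cup\bigcup_{l\in\Lambda_j}J_l\Big).
\end{equation}
This will be the knowledge after one exchange through the sensors in $R$. The attacker can change $R$ from one exchange to the next. The following lemma shows that every sufficient $R$ brings progress.

\begin{lemma}\label{lprog}
If $R$ is sufficient and $\Psi_R(\bJ)=\bJ$, then $\bJ$ is complete.
\end{lemma}

\emph{Proof.} Draw an edge $l\to i$ if $\cR_l\not\subseteq\cN_{M_i\cap R}$. Let $\Gamma_i$ consist of $i$ and all vertices with a path to $i$, and put $\cK_i=\cN_{M_{\Gamma_i}\cap R}$. By (\ref{psi}), we have $M_i\cap R\subseteq J_i$, and $J_l\subseteq J_i$ whenever $l\to i$. Hence $\cN_{J_i}\subseteq\cK_i$. Say that a matrix has type $i$ if its image lies in $\cR_i$ and its kernel contains $\cK_i$. Let $\cL$ be the space of all sums of matrices of types $1,\ldots,N$. It suffices to show that $\Pi\in\cL$.

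Let $F$ and $F'$ have types $i$ and $l$. If $FF'\ne0$, then $\cR_l\not\subseteq\cK_i$, so $l\in\Gamma_i$ and $\cK_i\subseteq\cK_l\subseteq\ker F'$. Thus $FF'$ has type $i$, and $\cL$ is closed under products. Moreover, $\cL\Pi\subseteq\cL$ because $\Pi\cK_i\subseteq\cK_i$.

Order the strongly connected components $C_1,\ldots,C_q$ of the graph so that no edge leads from a later component to an earlier one. For $0\le r\le q$, the set $U_r=C_1\cup\cdots\cup C_r$ satisfies the premise of (\ref{suff}). Therefore
\[
\cW_r:=\Pi\cR_{\cV\setminus U_r}=\cX\cap\cN_{M_{U_r}\cap R}.
\]
In particular $\cW_0=\cX$ and $\cW_q=\{0\}$. For $r\ge1$ the two expressions give
\[
\cW_{r-1}=\cW_r+\Pi\cR_{C_r},\qquad \cW_r=\cW_{r-1}\cap\cN_{M_{C_r}\cap R}.
\]
By the first identity, $\cW_{r-1}=\cW_r\oplus\cY_r$ for some subspace $\cY_r\subseteq\cR_{C_r}$. By the second, $\cY_r\cap\cN_{M_{C_r}\cap R}=\{0\}$. So there is a projector $G_r$ onto $\cY_r$ whose kernel contains $\cN_{M_{C_r}\cap R}$, and it satisfies $(I-G_r)\cW_{r-1}\subseteq\cW_r$.

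Splitting each vector of a basis of $\cY_r$ into components in the spaces $\cR_i$, $i\in C_r$, we can write $G_r=\sum_{i\in C_r}X_iG_r$ with $\im X_i\subseteq\cR_i$. For $i\in C_r$ we have $C_r\subseteq\Gamma_i$, so $\cK_i\subseteq\ker G_r$. Hence $G_r\in\cL$. Finally,
\[
(I-G_q)\cdots(I-G_1)\Pi=0 .
\]
Expanding the product gives $\Pi=G\Pi$ with $G\in\cL$, so $\Pi\in\cL$. \qedp

An exchange must work even though the attacker selects the samples that arrive. We therefore give each transmitted number its own exponential carrier.

For $l\in\Lambda_j$, the transfer matrix $E_j(sI-\cA)^{-1}\cB_l$ is nonzero. Finitely many proper subspaces do not cover a real vector space, so there are vectors $b_l$ such that $E_j(sI-\cA)^{-1}\cB_lb_l\not\equiv0$ whenever $l\in\Lambda_j$. Choose distinct negative numbers $\mu_{lr}$, for $l\in\cV$ and $1\le r\le p$, that are smaller than the real parts of all eigenvalues of $\cA$ and are not zeros of any of these rational vector functions. To send a vector $z_l\in\mathbb R^p$ from time $a$ on, controller $l$ applies
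\begin{equation}\label{carrier}
u_l(t)=b_l\sum_{r=1}^pz_{lr}e^{\mu_{lr}(t-a)} .
\end{equation}
If all controllers do so and $d=0$, then
\begin{multline}\label{response}
x(a+t)=e^{\cA t}x(a)\\
+\sum_{l,r}z_{lr}\big(e^{\mu_{lr}t}I-e^{\cA t}\big)(\mu_{lr}I-\cA)^{-1}\cB_lb_l .
\end{multline}
Put $\zeta=(x(a),z_1,\ldots,z_N)$. Then $x_j(a+t)=O_j(t)\zeta$, where $O_j(t)=[E_j\ \ 0]e^{\bar At}$ and $\bar A$ is block triangular with diagonal blocks $\cA$ and $\operatorname{diag}(\mu_{lr})$.

Given a finite set of sampling instants $s\in\delta\mathbb N_0$ with $s\ge a$, let $O$ be the stack of the matrices $O_j(s-a)$. The set \emph{resolves} $j$ if $O\zeta=0$ implies $x(a)\in\cN_j$ and $z_l=0$ for all $l\in\Lambda_j$. From the stack $y$ of the corresponding samples of $x_j$ we form $O^\dagger y$, an estimate of $\zeta$, and read off \emph{estimates} of $P_jx(a)$ and of $z_l$, $l\in\Lambda_j$. If the set resolves $j$ and $w=0$, these estimates are exact, because $O^\dagger y-\zeta\in\ker O$.

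\begin{lemma}\label{lres}
(i) There is an integer $Z\ge1$, depending only on $(N+1)p$, such that every set of at least $Z$ sampling instants resolves every $j$.

(ii) For each $\ell>0$, the norm $\|O^\dagger\|$ is bounded uniformly over $a$ and over the sets of sampling instants in $[a,a+\ell]$.
\end{lemma}

\emph{Proof.} (i) We use Schmidt's theorem \cite{schmidt}, which states the following. Let $\alpha_1,\ldots,\alpha_m$ be nonzero complex numbers such that no quotient $\alpha_i/\alpha_l$ with $i\ne l$ is a root of unity. Let $f_1,\ldots,f_m$ be nonzero polynomials with $\sum_i(1+\deg f_i)\le q$. Then $\sum_if_i(k)\alpha_i^k$ has fewer than $Z(q)$ integer zeros $k$, where $Z(q)$ depends only on $q$.

Take $Z=Z((N+1)p)$. Each entry of $O_j(k\delta-a)\zeta$, for real $k$, has the form $\sum_\lambda f_\lambda(k)e^{\lambda\delta k}$. Here $\lambda$ runs over the distinct eigenvalues of $\bar A$, and $\deg f_\lambda$ is less than the multiplicity of $\lambda$. By (\ref{nonres}) and the choice of the $\mu_{lr}$, the numbers $e^{\lambda\delta}$ satisfy the hypothesis on quotients. So $Z$ integer zeros force every $f_\lambda$ to vanish, and $O\zeta=0$ implies $O_j(\cdot)\zeta\equiv0$.

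By (\ref{response}), the coefficient of $e^{\mu_{lr}t}$ in $O_j(t)\zeta$ is $z_{lr}E_j(\mu_{lr}I-\cA)^{-1}\cB_lb_l$. Hence $z_l=0$ for $l\in\Lambda_j$. The other inputs do not affect $x_j$, so $E_je^{\cA t}x(a)\equiv0$, that is, $x(a)\in\cN_j$.

(ii) Let $a+\theta$ be the first instant of the set. Then $O=O_0e^{\bar A\theta}$, where $O_0$ depends only on $j$ and on a subset of $\delta\mathbb N_0\cap[0,\ell]$. There are finitely many such $O_0$. For each of them the rank of $O$ does not depend on $\theta$, so $O^\dagger$ is continuous in $\theta\in[0,\ell]$. \qedp

We can now define the controller. It runs in \emph{stages}. A stage starts at a slot $a$ with a family $\bJ$ known to all controllers and a vector $z_i\in\mathbb R^p$ held by controller $i$. Initially $a=0$, $J_i=\emptyset$ and $z_i=0$.

\emph{1) Listen.} Apply (\ref{carrier}) on $[a,a'[$. Here $a'>a$ is the first slot at which the following set $R$ is sufficient: $j\in R$ if the sampling instants of the successful slots of $j$ in $]a,a']$ resolve $j$. Both $a'$ and $R$ depend only on the pattern of failures, so DoS-aware controllers agree on them.

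\emph{2) Decode.} Put $\bJ^+=\Psi_R(\bJ)$. By (\ref{psi}), $\cN_{J_i^+}$ is the common kernel of $P_{J_i}$ and of the projectors $P_j$ and $P_{J_l}$ with $j\in M_i\cap R$ and $l\in\Lambda_j$. Hence there is a matrix, which we fix for each $(i,\bJ,R)$, that maps the list $(P_{J_i}\xi,P_j\xi,P_{J_l}\xi)$ to $P_{J_i^+}\xi$ for every $\xi\in\mathbb R^p$. Controller $i$ applies this matrix to the list formed by $z_i$ and its estimates of $P_jx(a)$ and $z_l$. Call the result $\hat x_i$.

\emph{3) Steer.} Put $a^+=a'+\Delta$ and $\Phi=e^{\cA(a^+-a)}$. On $[a',a^+[$, controller $i$ applies the input of least energy for which
\begin{multline}\label{steer}
\int_a^{a^+}e^{\cA(a^+-t)}\cB_iu_i(t)\,dt\\
=\begin{cases}0&\text{if $\bJ^+$ is not complete,}\\ -\Phi F_i\hat x_i&\text{if $\bJ^+$ is complete.}\end{cases}
\end{multline}
This is possible because the right-hand side and the integral over $[a,a']$ both lie in $\cR_i$. The next stage starts at $a^+$. In the first case it uses the family $\bJ^+$ and the vectors $P_{J_i^+}\Phi\hat x_i$. In the second case a \emph{cycle} ends, and the next stage uses $J_i=\emptyset$ and $z_i=0$.

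This controller is linear, and it does not involve $\eta$, $\kappa$, $\tau_D$ or $T$.

\begin{lemma}\label{liss}
Fix a schedule and an integer $Q\ge1$. The above controller renders the closed loop ISS on the class of DoS signals for which every critical set owns a successful slot among any $Q$ consecutive slots.
\end{lemma}

\emph{Proof.} Suppose that $R$ is not sufficient after $NZQ$ slots of listening. Then $\cV\setminus R$ is critical and owns at least $NZ$ successful slots among them. One of its members owns at least $Z$ and thus lies in $R$ by Lemma~\ref{lres}(i), a contradiction. So a stage lasts at most $(NZQ+1)\Delta$. By Lemma~\ref{lprog}, a stage that does not end a cycle increases $\sum_i|J_i|$. Hence a cycle has at most $N^2+1$ stages. Let $0=a_0<a_1<\cdots$ be the starting times of the cycles.

Let $w=0$. We claim that $z_i=P_{J_i}x(a)$ at the start of every stage. This is true at the start of a cycle, since $P_\emptyset=0$. If it is true for a stage, then $\hat x_i=P_{J_i^+}x(a)$. In the first case of (\ref{steer}) we get $x(a^+)=\Phi x(a)$, and the invariance of $\cN_{J_i^+}$ gives $P_{J_i^+}\Phi\hat x_i=P_{J_i^+}x(a^+)$. This proves the claim. In the second case, (\ref{complete}) gives $\sum_iF_i\hat x_i=\Pi x(a)$, so $x(a^+)=\Phi(I-\Pi)x(a)$. Over a whole cycle,
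\begin{equation}\label{cycle}
x(a_{q+1})=e^{\cA(a_{q+1}-a_q)}(I-\Pi)x(a_q).
\end{equation}

Now let $w$ be arbitrary. The stage times and the sets $R$ and $J_i$ do not depend on $x(0)$ or $w$. Within cycle $q$, all signals are therefore causal linear functions of $x(a_q)$ and $w$. The length of the cycle is bounded in terms of $Q$. So are all the gains used in it, by Lemma~\ref{lres}(ii) and because the decoding matrices and the $F_i$ come from a finite list. Hence there is a $c_1$, independent of $q$ and of the DoS signal, such that
\begin{equation}\label{within}
\|x(t)\|+\|u(t)\|\le c_1\big(\|x(a_q)\|+\|w\|_t\big)
\end{equation}
on $[a_q,a_{q+1}[$, and (\ref{cycle}) holds up to an error of norm at most $c_1\|w\|_{a_{q+1}}$. Choose $c_0\ge1$ and $\beta>0$ with
\begin{equation}\label{decay}
\|e^{\cA t}(I-\Pi)\|\le c_0e^{-2\beta t},\qquad t\ge0 .
\end{equation}
Since $\Pi$ is a projector that commutes with $\cA$, and $a_{q+1}-a_q\ge\Delta$, iteration gives
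\[
\|x(a_q)\|\le c_0e^{-2\beta a_q}\|x(0)\|+\frac{c_0c_1}{1-e^{-2\beta\Delta}}\|w\|_{a_q}.
\]
With (\ref{within}) and the bound on the cycle length, this yields (\ref{iss}). \qedp

\subsection{Stabilization under DoS with periodic schedules}

The next lemma refines the counting argument of \cite{dpt,ft}. The free parameter $\theta$ weighs the number of attacks against their duration.

\begin{lemma}\label{lcount}
Consider a signal in $\mathcal D(\eta,\kappa)$ and slots $t_0<t_1<\cdots<t_q$, not necessarily consecutive. For every $\theta>0$,
\begin{multline*}
\sum_{r\ge1:\ t_r\text{ fails}}\min\{t_r-t_{r-1},\theta\}\\
\le\kappa+\theta\eta+\Big(\frac1T+\frac\theta{\tau_D}\Big)(t_q-t_0).
\end{multline*}
\end{lemma}

\emph{Proof.} If $t_r\in H_n$, then $]t_{r-1},t_r]$ either is contained in $H_n$ or contains $h_n$. The intervals of the first kind have total length at most $\kappa+(t_q-t_0)/T$. The number of those of the second kind is at most $\eta+(t_q-t_0)/\tau_D$, by Assumption~1 on $[t_0,t_q+\varepsilon[$ with $\varepsilon\downarrow0$. Each of the latter contributes at most $\theta$. \qedp

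Consider a schedule with a period of $D$ slots. Suppose that a set $S$ owns $m$ slots per period. Its \emph{gaps} $g_1,\ldots,g_m$ are the distances, counted in slots, from each of these to the next slot owned by $S$. If $m\ge1$, they add up to $D$. For Round-robin, $D=N$ and the gaps are the cyclic distances between successive members of $S$.

\begin{theorem}\label{th1}
Consider the system (\ref{plant}) with any $\Delta>0$ and any schedule of period $D$. The following statements are equivalent.

(a) Every critical set has a gap $g\in\{g_1,\ldots,g_m\}$ such that
\begin{equation}\label{main}
\frac1T+\frac{g\Delta}{\tau_D}<\frac1D\sum_{l=1}^m\min\{g_l,g\}.
\end{equation}

(b) The linear DoS-aware distributed controller of Section III-A renders the closed loop ISS for arbitrary $\eta$ and $\kappa$.

(c) Some DoS-aware distributed controller, possibly nonlinear, achieves $x(t)\to0$ for $w=0$, every $x(0)$ and every signal in $\mathcal D(2D+2,4D\Delta)$.
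\end{theorem}

\emph{Proof.} Clearly (b) implies (c). Step 1 shows that (a) implies (b). Steps 2 and 3 show that (c) fails if (a) does.

\emph{Step 1. Bounded periods of silence.} Let a set $S$ satisfy (\ref{main}), and let $\varepsilon>0$ be the difference between the two sides. Suppose that all slots of $S$ fail within $(q+1)D$ consecutive slots. Starting from the first slot of $S$, this window contains $q$ full periods of gaps. Lemma~\ref{lcount}, applied to the corresponding slots of $S$ with $\theta=g\Delta$, gives
\[
q\Delta\sum_l\min\{g_l,g\}\le\kappa+g\Delta\eta+\Big(\frac1T+\frac{g\Delta}{\tau_D}\Big)qD\Delta .
\]
Hence $q\le(\eta+\kappa/(D\Delta))/\varepsilon$. So for some $Q$, uniform over $\mathcal D(\eta,\kappa)$, the set $S$ owns a successful slot among any $Q$ consecutive slots. We take the largest $Q$ over the critical sets and apply Lemma~\ref{liss}.

\emph{Step 2. Construction of an attack.} Let $S$ be a critical set with no gap satisfying (\ref{main}). By Lemma~\ref{lnec}(i), it suffices to find a signal in $\mathcal D(2D+2,4D\Delta)$ under which all slots of $S$ fail. If $m=0$, any signal will do. Otherwise, put $\nu=D\Delta/\tau_D$. Divide time into periods of length $D\Delta$, starting at the first slot of $S$. An interval $[\tau,t]$ meets at most $2+(t-\tau)/(D\Delta)$ periods.

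If $\nu\ge m$, place a pulse on every slot of $S$. The duration is zero and $n(\tau,t)\le2m+(t-\tau)/\tau_D$, as required.

If $\nu<m$, label the gaps so that $g_1\le\cdots\le g_m$, and put $r=m-\lfloor\nu\rfloor\ge1$ and $f=\nu-\lfloor\nu\rfloor$. In period $k\in\mathbb N_0$, declare the gaps $r+1,\ldots,m$ \emph{open}, and declare gap $r$ open if $\lfloor(k+1)f\rfloor>\lfloor kf\rfloor$. All other gaps are \emph{closed}. Since $\nu>0$, infinitely many gaps are open, and they split the slots of $S$ into finite clusters. Let $H_n$, $n\in\mathbb N_0$, start at the first slot of cluster $n$ and end $2^{-n-1}\Delta$ after its last slot. These intervals are disjoint and cover all slots of $S$.

\emph{Step 3. Frequency and duration of the attack.} In any $q$ consecutive periods, gap $r$ is open between $qf-1$ and $qf+1$ times. These periods therefore contain at most $q\nu+1$ open gaps and at most $q\nu+2$ of the instants $h_n$. Thus
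\[
n(\tau,t)\le2\nu+2+(t-\tau)/\tau_D ,
\]
and $2\nu+2\le2D+2$. Since (\ref{main}) fails for $g=g_r$,
\[
\sum_{l\le r}g_l-fg_r=\sum_{l=1}^m\min\{g_l,g_r\}-\nu g_r\le\frac DT .
\]
So the closed gaps in $q$ consecutive periods last at most $qD\Delta/T+g_r\Delta$ in total. The extensions after the clusters add at most $\Delta$. Hence
\[
|\Xi(\tau,t)|\le\frac{t-\tau}T+\frac{2D\Delta}T+D\Delta+\Delta\le\frac{t-\tau}T+4D\Delta ,
\]
which completes the proof. \qedp

\begin{corollary}\label{cor}
Let $\cV$ be sufficient and let the schedule be Round-robin. If (\ref{rr}) holds, then so does statement (b) of Theorem~\ref{th1}. If some singleton is critical, then (\ref{rr}) is also necessary for statement (c).
\end{corollary}

\emph{Proof.} Every critical set is nonempty. For its largest gap $g\le N$, the right-hand side of (\ref{main}) equals $1$, so (\ref{rr}) implies (\ref{main}). A singleton has the single gap $N$, for which (\ref{main}) is (\ref{rr}). \qedp

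\begin{remark}
Compared with \cite[Theorem 1]{source}, the constant $\omega_1/(\omega_1+\omega_2)$ becomes $1$, the small-gain condition is replaced by a necessary condition, and $\Delta$ is unrestricted. No fixed static gain can cover this region in general. Take $N=1$, $\dot x=x+u$ and a held feedback with gain $K$. Pulses that spare one slot in every $q\ge2$ satisfy (\ref{rr}) for $\tau_D=q\Delta/(q-1)$ and $T>q$. Between two updates the state is multiplied by $1+(1+K)(e^{q\Delta}-1)$. For any $K$, this has modulus at least $1$ when $q$ is large.
\end{remark}

\begin{remark}
The gain in resilience has a cost. Each controller uses the model of the whole plant and a common clock, and its memory grows with $p$. We have not optimized the constant $c$ in (\ref{iss}), which can be very large. Condition (a) is a finite test, but it ranges over subsets of $\cV$.
\end{remark}

\section{Maximal resilience without acknowledgments: aperiodic transmission strategy}

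Under Round-robin, the attacker can spend its whole budget on the slots of one sensor. Other periodic schedules have the same weakness. Suppose that all singletons are critical, as happens when every subsystem has an unstable mode that no other sensor sees. Some sensor owns $m\le D/N$ slots per period, and for it the right-hand side of (\ref{main}) is at most $g/N$. So no periodic schedule tolerates $\Delta/\tau_D\ge1/N$ for such a plant.

With acknowledgments, a sensor could simply retry until it succeeds. We show that the factor $N$ can be removed without any feedback to the sensors.

\subsection{A nested Round-robin schedule}
Assume (\ref{best}). Put $\rho=1/T+\Delta/\tau_D$, $\varepsilon=(1-\rho)/2$ and $k_r=\lceil2^{r+1}N/\varepsilon\rceil$. For $j\in\cV$ and $r\in\mathbb N_0$, define words over the alphabet $\cV$ by
\begin{equation}\label{words}
W_0^j=j,\qquad W_{r+1}^j=(W_r^j)^{k_r}\,W_r^1W_r^2\cdots W_r^N .
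\end{equation}
Thus $W_{r+1}^j$ consists of $k_r$ copies of $W_r^j$, followed by one round through all the words of level $r$. Since $W_r^1$ is a prefix of $W_{r+1}^1$, these words define an infinite sequence, which we call the \emph{nested schedule}. It depends only on $N$ and $\rho$.

\begin{lemma}\label{lnest}
Let (\ref{best}) hold and use the nested schedule. For all $\eta$ and $\kappa$ there is a $Q$ such that, under every signal in $\mathcal D(\eta,\kappa)$, every $j\in\cV$ owns a successful slot among any $Q$ consecutive slots.
\end{lemma}

\emph{Proof.} The words of level $r$ have a common length $\ell_r$, and $\ell_r\to\infty$. From $W_r^j$ to $W_{r+1}^j$, the fraction of letters other than $j$ grows by at most $N/k_r\le2^{-r-1}\varepsilon$. Hence $j$ owns at least $(1-\varepsilon)\ell_r=(\rho+\varepsilon)\ell_r$ slots in each copy of $W_r^j$.

By Lemma~\ref{lcount} with $\theta=\Delta$, at most $1+\eta+\kappa/\Delta+\rho\ell_r$ of any $\ell_r$ consecutive slots fail. Choose $r$ with $\varepsilon\ell_r>1+\eta+\kappa/\Delta$. Then every copy of $W_r^j$ contains a successful slot of $j$. The schedule is a concatenation of words of level $r+1$, and by (\ref{words}) each of them contains all of $W_r^1,\ldots,W_r^N$. So $Q=2\ell_{r+1}$ has the required property. \qedp

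\subsection{Stabilization under DoS with the nested schedule}

\begin{theorem}\label{th2}
Consider the system (\ref{plant}) with $\cA$ not Hurwitz and any $\Delta>0$. There are a schedule and a DoS-aware distributed controller that render the closed loop ISS for arbitrary $\eta$ and $\kappa$ if and only if $\cV$ is sufficient and
\[
\frac1T+\frac\Delta{\tau_D}<1 .
\]
In that case, the nested schedule and the linear controller of Section III-A do so.
\end{theorem}

\emph{Proof.} If $\cV$ is sufficient, every critical set is nonempty, and Lemmas~\ref{lnest} and~\ref{liss} give ISS. If $\cV$ is not sufficient, Lemma~\ref{lnec}(i) applies with $S=\emptyset$. Finally, let (\ref{best}) fail. Steps 2 and 3 in the proof of Theorem~\ref{th1}, with $D=m=g_1=1$, produce a signal in $\mathcal D(4,4\Delta)$ under which every slot fails. The set $S=\cV$ is critical, because $\cX\ne\{0\}$ violates (\ref{suff}) for $R=\emptyset$ and $U=\cV$. So Lemma~\ref{lnec}(i) applies again. \qedp

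DoS-awareness served only to let the controllers agree on $a'$ and $R$. When no single sensor can be silenced, these can be fixed beforehand.

\begin{theorem}\label{th3}
Consider the system (\ref{plant}) with $\cV$ sufficient and any $\Delta>0$. Suppose that either the schedule is Round-robin and (\ref{rr}) holds, or (\ref{best}) holds and the schedule is the nested one.

(i) There is a linear distributed controller, not DoS-aware, that renders the closed loop exponentially stable for arbitrary $\eta$ and $\kappa$.

(ii) For any given $\eta$ and $\kappa$, there is a linear distributed controller, not DoS-aware, that renders the closed loop ISS on $\mathcal D(\eta,\kappa)$.
\end{theorem}

\emph{Proof.} For given $\eta$ and $\kappa$, there is a $Q$ such that every $j$ owns a successful slot among any $Q$ consecutive slots. For the nested schedule this is Lemma~\ref{lnest}. For Round-robin it follows from Step~1 in the proof of Theorem~\ref{th1} with $S=\{j\}$.

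We modify the controller as follows. Listening lasts a prescribed number $L$ of slots, and decoding always uses $R=\cV$. Controller $i$ forms its estimates by the pseudo-inverse from whatever packets it has received from $j\in M_i$, and sets them to zero if there are none. The stage times and the families $\bJ$ are now independent of the DoS signal, so the controller is not DoS-aware. By Lemma~\ref{lprog}, a cycle still has at most $N^2+1$ stages. In a cycle with $L\ge ZQ$, every $j$ is resolved in every stage, and the derivation of (\ref{cycle}) is unchanged.

For (ii), take $L=ZQ$ in all cycles and conclude as in the proof of Lemma~\ref{liss}.

For (i), take $L=q+1$ in cycle $q\in\mathbb N_0$. This rule does not involve $\eta$ or $\kappa$, and it gives
\begin{equation}\label{times}
a_q\ge q^2\Delta/2,\qquad a_{q+1}-a_q\le(N^2+1)(q+2)\Delta .
\end{equation}
Let $w=0$ and $q_0=ZQ$. The constants below may depend on $Q$, but not on $q$ or on the DoS signal. By Lemma~\ref{lres}(ii), the first $q_0$ cycles have bounded gains. So $\|x(t)\|+\|u(t)\|\le c_2\|x(0)\|$ on $[0,a_{q_0}]$. For $q\ge q_0$, (\ref{cycle}) and (\ref{decay}) then give
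\[
\|x(a_q)\|\le c_3e^{-2\beta a_q}\|x(0)\| .
\]
In each stage of such a cycle, $z_i$ and $\hat x_i$ are orthogonal projections of $x(a)=e^{\cA(a-a_q)}x(a_q)$. By (\ref{carrier}), (\ref{steer}) and (\ref{times}),
\[
\|x(t)\|+\|u(t)\|\le c_4e^{c_4q}\|x(a_q)\|,\qquad t\in[a_q,a_{q+1}[ .
\]
On this interval, $e^{\beta t}(\|x(t)\|+\|u(t)\|)$ is therefore at most
\[
c_3c_4\exp\big(c_4q+\beta(a_{q+1}-a_q)-\beta a_q\big)\|x(0)\| .
\]
By (\ref{times}), the exponent is bounded above uniformly in $q$. This proves (\ref{iss}) for $w=0$. \qedp

\begin{remark}
Part (i) has the information pattern, the attack class and the stability conclusion of \cite[Theorem 1]{source}, with (\ref{old}) replaced by (\ref{rr}) or (\ref{best}). Its estimate is counted from time $0$. Since the cycles grow, we claim for it neither uniformity in the initial time nor robustness to persistent disturbances.
\end{remark}

\section{Examples}
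The regions below are computed exactly from Theorem~\ref{th1} for Round-robin and DoS-aware controllers. The first two plants are those of \cite[Section V]{source}.

\subsection{Example 1}
Let $\dot x_1=x_1+x_2+u_1$ and $\dot x_2=x_2+u_2$, with $M_1=M_2=\{1,2\}$. Here $\cX=\cR_\cV=\mathbb R^2$, $\cN_1=\{0\}$ and $\cN_2\ne\{0\}$. So $R$ is sufficient exactly when $1\in R$, and $\{1\}$ is critical. By Corollary~\ref{cor}, the exact region is
\[
1/T+2\Delta/\tau_D<1 .
\]
The bound in \cite{source} for the same quantity is $0.0175$. The attack simulated there has the value $0.411$.

\subsection{Example 2}
For three pendulums coupled along a line, the vector $\varphi$ of positions satisfies
\[
\ddot\varphi=\begin{bmatrix}-3.75&1.25&0\\1.25&-2.5&1.25\\0&1.25&-3.75\end{bmatrix}\varphi+0.25\,u ,
\]
with $x_i=(\varphi_i,\dot\varphi_i)$. The mode shapes are $(1,2,1)$, $(1,0,-1)$ and $(1,-1,1)$, with squared frequencies $1.25$, $3.75$ and $5$. Hence $\cX=\cR_1=\cR_3=\mathbb R^6$ and $\cN_1=\cN_3=\{0\}$, while $\cN_2$ is the plane of the second mode.

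Let $1\in R$. If $1\in U$, then $\cN_{M_U\cap R}=\{0\}$, and otherwise $\cR_{\cV\setminus U}=\mathbb R^6$. So $R$ is sufficient, and the same holds if $3\in R$. If $R\subseteq\{2\}$, then (\ref{suff}) fails for $U=\cV$. The critical sets are thus $\{1,3\}$, with gaps $1$ and $2$, and $\cV$. The condition for $\{1,3\}$ implies the one for $\cV$, and the exact region is
\[
\frac1T+\frac{2\Delta}{\tau_D}<1\qquad\text{or}\qquad\frac1T+\frac{\Delta}{\tau_D}<\frac23 .
\]
It is not convex in $(1/T,1/\tau_D)$, and it is strictly larger than (\ref{rr}). The condition in \cite{source} is $1/T+3\Delta/\tau_D<0.00012$.

\subsection{Example 3}
Signaling cannot be avoided in general. Take three subsystems on a line, with $x_2=(\xi,\chi)$, $B_1=0$ and
\begin{align*}
\dot x_1&=x_1+\xi,& \dot\xi&=-\xi+x_3,\\
\dot\chi&=-\chi+u_2,& \dot x_3&=-x_3+u_3 .
\end{align*}
Only sensor 1 sees the unstable mode. Only controller 3 can act on it, and $1\notin M_3$. The information must pass from controller 2 through $\chi$.

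Condition (\ref{suff}) fails for $U=\cV$ if $1\notin R$, and for $U=\{3\}$ if $2\notin R$. It holds for all $U$ if $\{1,2\}\subseteq R$. So $\{2\}$ is critical, even though the plant is detectable from sensor 1. The exact region is $1/T+3\Delta/\tau_D<1$. In all three examples, Theorem~\ref{th2} enlarges the region to (\ref{best}).

\section{Conclusions}
For interconnected linear systems with model-based, DoS-aware controllers at the actuators, we have found the exact DoS frequency and duration that a periodic schedule can tolerate. A fixed aperiodic schedule attains the limit known for centralized control. Without DoS-awareness, the bounds (\ref{rr}) and (\ref{best}) still give exponential stability, and they give ISS when $\eta$ and $\kappa$ are known.

Two questions remain open for controllers that are not DoS-aware: whether they can cover the whole region of Theorem~\ref{th1}, and whether they can achieve ISS without knowing $\eta$ and $\kappa$. It would also be useful to know how close one can come to these limits with controllers that use only local models.

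\end{document}
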